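# THE VECTOR MAXIMIZATION PROBLEM: WHEN CAN A CHANGE OF SCALE REMOVE IMPROPER EFFICIENCY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficiency depends only on how each criterion ranks the alternatives, but proper efficiency also depends on how the criteria are measured. We ask when strictly increasing changes of scale, one for each criterion, can make every efficient solution proper.

Suppose that the outcome set has compact upper sections and is semialgebraic, or more generally definable in an o-minimal structure. Using the stability of single-objective problems, we identify exactly those efficient outcomes that lie in the closure of the improper set on every scale. A single continuous change of scale makes all other efficient outcomes proper. This gives a necessary and sufficient condition for removing improper efficiency, without concavity or a constraint qualification. The condition is decidable for semialgebraic data with rational coefficients.

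For smooth nondegenerate concave problems with compact outcome set, we show that if any change of scale succeeds, then a quadratic one succeeds, with one trade-off bound for all efficient solutions. For nonconvex semialgebraic problems with three criteria, the existence of a scale with such a common bound is undecidable.

## 1. INTRODUCTION

Kuhn and Tucker [10] and Geoffrion [6] introduced proper efficiency to exclude efficient solutions at which a gain can be bought with an incomparably smaller loss. Benson and Morin [2] showed, for concave problems, that this anomaly is the instability of one of $p$ single-objective problems. As a corollary they recovered Isermann's theorem [9] that linear problems are free of it.

A ratio of gain to loss depends on the scales used. Replacing a variance by a standard deviation leaves the efficient set unchanged, but it may change the properly efficient set. One would therefore like to know whether the anomaly belongs to the decision problem or only to its numerical description. In other words, which problems have the property of linear problems once their criteria are suitably measured?

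Earlier work on transformed criteria gives sufficient conditions and examples. Li [13] used powers of the criteria to convexify a smooth efficient frontier. Zarepisheh and Pardalos [16] and Zamani and Soleimani-damaneh [15] studied transformations that preserve the properly efficient set. The latter paper also gives an example in which a transformation makes an improper solution proper. Sprumont [14] studied ordinal equivalence of Pareto surfaces. For a single definable function, Kurdyka [11] showed that a change of scale near the critical values repairs the degeneracy of the gradient, and Lemma 3 below borrows this idea. We know of no earlier necessary and sufficient condition for the removal of improper efficiency.

Definitions are collected in § 2. The main result, Theorem 1 of § 3, determines for definable problems how much of the anomaly survives every change of scale. It uses the problems of Benson and Morin, but perturbs only some of their constraints. Theorem 2 gives an explicit answer for smooth nondegenerate concave problems, which need not be definable. In § 4 we show that asking for a common trade-off bound turns a decidable question into an undecidable one. Examples follow in § 5 and a summary in § 6.

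## 2. CHANGES OF SCALE: BASIC DEFINITIONS AND PRELIMINARIES

Let $p\ge2$ and $J=\{1,\dots,p\}$, and consider

$$\text{VMAX: } f(x)=[f_1(x),\dots,f_p(x)] \text{ subject to } x\in X. \tag{P}$$

We assume throughout that the outcome set $Y=f(X)$ is nonempty and has *compact upper sections*. This means that $\{z\in Y\mid z\ge b\}$ is compact for every $b\in\mathbb R^p$. It holds, for example, when $X$ is compact and $f$ is continuous.

An outcome $y\in Y$ is *efficient* if $z\in Y$ and $z\ge y$ imply $z=y$. Let $E$ be the set of efficient outcomes, and write $t_+=\max\{t,0\}$.

**DEFINITION 1** (Geoffrion [6]). An outcome $y\in E$ is *properly efficient with bound* $M$ if

$$z_k-y_k\le M\max_{j\in J}\,(y_j-z_j)_+\qquad\text{for all } z\in Y,\ k\in J.$$

It is *improper* if there is no such $M$.

**DEFINITION 2.** A *rescaling* is a family $\varphi=(\varphi_1,\dots,\varphi_p)$ of strictly increasing functions $\mathbb R\to\mathbb R$, not necessarily continuous. The rescaled problem has criteria $\varphi_j\circ f_j$ and the same efficient solutions. We let $I(\varphi)$ be the set of $y\in E$ that are improper in the rescaled problem.

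Improper efficiency in (P) is *removable* if $I(\varphi)=\emptyset$ for some $\varphi$. It is *uniformly removable* if, for some $\varphi$, a single bound $M$ serves all efficient outcomes of the rescaled problem.

With $y\in E$ and $k\in J$, Benson and Morin associate the problem

$$\max f_k(x)\quad\text{subject to}\quad f_j(x)\ge y_j\ \ (j\ne k),\quad x\in X. \tag{$P_{y,k}$}$$

For $k\in S\subseteq J$, the gain obtained by relaxing only the constraints indexed by $S$ is

$$v_{k,S}(y,\varepsilon)=\max\{z_k-y_k\mid z\in Y,\ z_j\ge y_j-\varepsilon\ (j\in S\setminus\{k\}),\ z_j\ge y_j\ (j\notin S)\}.$$

By compactness of the upper sections and efficiency of $y$, the maximum is attained and decreases to $v_{k,S}(y,0)=0$ as $\varepsilon\downarrow0$.

**DEFINITION 3.** Problem $(P_{y,k})$ is *$S$-stable* if $v_{k,S}(y,\varepsilon)/\varepsilon$ is bounded for $0<\varepsilon\le1$. The set of $y\in E$ for which it is not $S$-stable is denoted by $U_{k,S}$.

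For concave problems, $J$-stability is stability in the sense of Geoffrion [7], which bounds the rate of improvement of the optimal value and is the notion used in [2]. Clearly $U_{k,S}\subseteq U_{k,S'}$ when $S\subseteq S'$.

**DEFINITION 4.** The *persistent set* $E^*$ consists of those $y\in E$ for which there are $k\in S\subseteq J$ and a sequence $y^n\to y$ such that

$$y^n\in U_{k,S}\qquad\text{and}\qquad y^n_j\ne y_j\quad\text{for all } j\in S \text{ and all } n.$$

For a finite set $C\subset\mathbb R$ of exceptional levels, we also put

$$S_C(y)=\{j\in J\mid y_j\notin C\},\qquad U(C)=\{y\in E\mid y\in U_{k,S_C(y)}\text{ for some }k\in S_C(y)\}.$$

The word *definable* refers to a fixed o-minimal structure on the real field [5]. Semialgebraic sets form such a structure, and the reader may keep this case in mind. A larger structure admits the exponential function and analytic functions restricted to compact boxes. We use the following standard facts [5].

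- First-order constructions preserve definability. Thus $E$, $v_{k,S}$, $U_{k,S}$ and $E^*$ are definable when $Y$ is.
- Finitely many definable sets can be partitioned compatibly into finitely many connected definable $C^1$ manifolds, called cells.
- A definable function on a definable manifold is continuous on a dense open set. A definable subset with empty interior in the manifold is nowhere dense and has smaller dimension.
- A definable function of one variable has one-sided limits in $[-\infty,\infty]$.

All manifolds below are embedded in $\mathbb R^p$.

## 3. NECESSARY AND SUFFICIENT CONDITIONS FOR REMOVABILITY

The first lemma gives an obstruction to removal. It needs neither definability nor concavity.

**LEMMA 1.** Let $k\in S\subseteq J$, and let $\Gamma\subseteq E$ be a $C^1$ manifold on which each coordinate $y_j$, $j\in S$, has nowhere vanishing differential. Suppose that $v_{k,S}(y,\varepsilon)/\varepsilon\to\infty$ uniformly on $\Gamma$ as $\varepsilon\downarrow0$. Then, for every rescaling $\varphi$, the set $\Gamma\setminus I(\varphi)$ is of first category in $\Gamma$. In particular, $I(\varphi)\cap\Gamma$ is dense in $\Gamma$.

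**PROOF.** Let $D_M$ be the set of $y\in\Gamma$ that are properly efficient with bound $M$ after rescaling. It suffices to show that each $D_M$ is nowhere dense.

Suppose that $D_M$ is dense in a nonempty open subset of $\Gamma$. In that subset choose a tangent vector annihilated by none of the $dy_j$, $j\in S$. A short $C^1$ arc $\gamma:[0,1]\to\Gamma$ in this direction stays in the subset and satisfies $a\le|\gamma_j'|\le1/a$ for all $j\in S$ and some $a>0$. Write $\gamma_k([0,1])=[s_0,s_1]$. Choose $R$ so that the arc lies in $[-R,R]^p$, and put

$$V=\sum_{j\in S}[\varphi_j(R+1)-\varphi_j(-R-2)].$$

Fix $K>2$. Take $\varepsilon\le1$ so small that $K\varepsilon\le(s_1-s_0)/2$ and $v_{k,S}(\cdot,\varepsilon)\ge K\varepsilon$ on $\Gamma$. Every $y\in D_M$ then satisfies

$$\varphi_k(y_k+K\varepsilon)-\varphi_k(y_k)\le M\sum_{j\in S}[\varphi_j(y_j)-\varphi_j(y_j-\varepsilon)].$$

For each $t$ there is such a $y$ within $\varepsilon$ of $\gamma(t)$. By monotonicity,

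$$\varphi_k(\gamma_k(t)+(K-1)\varepsilon)-\varphi_k(\gamma_k(t)+\varepsilon)\le M\sum_{j\in S}[\varphi_j(\gamma_j(t)+\varepsilon)-\varphi_j(\gamma_j(t)-2\varepsilon)].$$

Integrate over $t$, and substitute $s=\gamma_j(t)$ in the term containing $\varphi_j$. For any monotone function $\psi$,

$$\int_{b}^{b'}[\psi(s+u')-\psi(s+u)]\,ds=\int_u^{u'}[\psi(b'+r)-\psi(b+r)]\,dr. \tag{1}$$

Applying (1) to each term gives

$$a(K-2)\varepsilon\left[\varphi_k(s_1)-\varphi_k\!\left(\tfrac{s_0+s_1}{2}\right)\right]\le 3\varepsilon MV/a.$$

The bracket is positive and $K$ is arbitrary, so this is a contradiction. ∎

The next lemma supplies the uniformity that we need in the definable case. Facts of this kind are familiar in o-minimal geometry (compare [5]), and we include a proof for completeness.

**LEMMA 2.** Let $D\subseteq\mathbb R^p$ and $\eta:D\times(0,1]\to[0,\infty)$ be definable, with $\eta(y,\varepsilon)\to0$ as $\varepsilon\downarrow0$ for each $y\in D$.

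(1) If $D$ is a $C^1$ manifold, the convergence is locally uniform on a dense open definable subset of $D$.

(2) There is a continuous, strictly increasing function $\omega$ on some interval $[0,t_1]$, locally bi-Lipschitz on $(0,t_1]$, with $\omega(0)=0$ and $\omega(t)\ge t$, such that each $y\in D$ satisfies $\eta(y,\varepsilon)\le\omega(\varepsilon)$ for all sufficiently small $\varepsilon$. If $\eta$ is semialgebraic, one may take $\omega(t)=t^{1/q}$ for a positive integer $q$.

**PROOF.** (1) Let $\ell(y)$ be the upper limit of $\min\{1,\eta(y',\varepsilon)\}$ as $(y',\varepsilon)\to(y,0)$. Suppose that $\{\ell>0\}$ has an interior point. Then $\ell>c$ on a nonempty open set, for some $c>0$. The function

$$\delta(y)=\sup\{\delta\in(0,1]\mid \eta(y,\varepsilon)\le c\text{ for all }\varepsilon\le\delta\}$$

is positive and definable, so it is bounded away from zero on a smaller nonempty open set. There $\ell\le c$, a contradiction. Hence $\{\ell>0\}$ is nowhere dense. On compact subsets of the interior of $\{\ell=0\}$ the convergence is uniform.

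(2) By cell decomposition, part (1) and induction on dimension, $D$ is the union of an increasing sequence of compact sets $D_n$ on each of which the convergence is uniform. Choose $t_1>t_2>\cdots>0$ with $t_n\le2^{-n}$ and $\eta\le2^{-n}$ on $D_n\times(0,t_n]$. Put $\omega(0)=0$ and $\omega(t_n)=2^{1-n}$, and interpolate linearly. Then $\omega\ge2^{-n}$ on $[t_{n+1},t_n]$, which gives the required inequalities.

If $\eta$ is semialgebraic, the graph of each $\eta(y,\cdot)$ lies in a plane algebraic curve whose degree has a bound $q_0$ independent of $y$. By Puiseux's theorem, $\eta(y,\cdot)$ either vanishes near $0$ or is asymptotic to $c\,\varepsilon^r$ with $r\ge1/q_0$. Take $q=q_0+1$. ∎

We now construct a scale. At each exceptional level it magnifies losses and discounts gains.

**LEMMA 3.** Assume that $Y$ is definable, and let $C\subset\mathbb R$ be finite. Then there is a continuous rescaling $\varphi$ with $I(\varphi)=U(C)$. If $Y$ is semialgebraic, $\varphi$ may be taken semialgebraic.

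**PROOF.** For $k\in S\subseteq J$ and $y\in E\setminus U_{k,S}$, let

$$M_{k,S}(y)=\sup_{0<\varepsilon\le1}v_{k,S}(y,\varepsilon)/\varepsilon .$$

For $0\le\delta\le1$, let $\rho_{k,S}(y,\delta)$ be the maximum of

$$z_k-y_k-M_{k,S}(y)\max_{j\in S}\,(y_j-z_j)_+$$

over all $z\in Y$ with $z_j\ge y_j-1$ for $j\in S$ and $z_j\ge y_j-\delta$ for $j\notin S$. This function is nonnegative and vanishes at $\delta=0$. By compactness it tends to $0$ as $\delta\downarrow0$. Set $\rho_{k,S}(y,\cdot)=0$ for $y\in U_{k,S}$. Apply Lemma 2(2) to the sum of all the functions $\rho_{k,S}$ and $v_{k,J}$, and let $\omega$ be the function obtained.

Choose a continuous, strictly increasing $\psi:\mathbb R\to\mathbb R$ that is bounded above, is locally bi-Lipschitz outside $C$, and satisfies

$$\psi(c)-\psi(c-t)=\omega(t),\qquad \psi(c+t)-\psi(c)=\omega^{-1}(t)$$

for $c\in C$ and small $t\ge0$. If $\omega(t)=t^{1/q}$, then $\psi$ can be chosen semialgebraic. Let $\varphi_j=\psi$ for all $j$.

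(a) Suppose that $y\in E\setminus U(C)$, and put $S=S_C(y)$. Let $z\in Y$ have a gain $G=z_k-y_k>0$. Let $\varepsilon$ and $\delta$ be the largest losses $(y_j-z_j)_+$ over $j\in S$ and over $j\notin S$, respectively, an empty maximum being zero. Put $L=\max\{\varepsilon,\delta\}$, which is positive by efficiency, and let $\Lambda$ be the largest rescaled loss.

If $L$ is at least a fixed $L_0>0$, then $\Lambda$ is bounded away from zero and the rescaled gain is bounded above. We may therefore suppose that $L<L_0$, where $L_0$ is small and depends only on $y$. Then $G\le v_{k,J}(y,L)\le\omega(L)$, so $G$ is also small. Choose $a\in(0,1]$ so that the difference quotients of $\psi$ lie in $[a,1/a]$ near each $y_j$ with $j\in S$. We have

$$\Lambda\ge\max\{a\varepsilon,\omega(\delta)\}\ge aL.$$

*Case 1.* $k\notin S$. The rescaled gain is $\omega^{-1}(G)\le L\le\Lambda/a$.

*Case 2.* $k\in S$. Then $y\notin U_{k,S}$, and the rescaled gain is at most

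$$\frac Ga\le\frac{M_{k,S}(y)\varepsilon+\rho_{k,S}(y,\delta)}{a}\le\frac{M_{k,S}(y)\varepsilon+\omega(\delta)}{a}\le\frac{M_{k,S}(y)+1}{a^2}\,\Lambda.$$

Hence $y\notin I(\varphi)$.

(b) Suppose that $y\in U(C)$, and again put $S=S_C(y)$. For some $k\in S$ there is a sequence of outcomes whose losses occur only in $S$, whose losses and $k$th gains tend to zero, and whose ratios of $k$th gain to largest loss are unbounded. Since $\psi$ is bi-Lipschitz near $y_j$ for every $j\in S$, these ratios remain unbounded after rescaling. Hence $y\in I(\varphi)$. ∎

The obstruction of Lemma 1 and the construction of Lemma 3 turn out to match exactly.

**THEOREM 1.** Assume that $Y$ is definable and has compact upper sections.

(1) For every rescaling $\varphi$, the set $E^*$ is contained in the closure of $I(\varphi)$.

(2) There is a continuous rescaling $\varphi$, semialgebraic if $Y$ is, with $I(\varphi)\subseteq E^*$.

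(3) The following statements are equivalent.

- (a) Improper efficiency in (P) is removable.
- (b) It is removable by a continuous rescaling.
- (c) $E^*=\emptyset$.
- (d) There is a finite set $C\subset\mathbb R$ such that $(P_{y,k})$ is $S_C(y)$-stable for every $y\in E$ and every $k\in S_C(y)$.

**PROOF.** Partition each $U_{k,S}$ into finitely many cells on which each coordinate either is constant or has nowhere vanishing differential. To obtain such a partition, subdivide a given cell compatibly with the sets $\{dy_j=0\}$. The new cells of full dimension have the required property, and the others are treated by induction on dimension. Let $C_0$ be the finite set of all constant coordinate values that occur, for all $k$ and $S$.

Call a cell $\Gamma$ of $U_{k,S}$ *moving* if none of the coordinates $y_j$, $j\in S$, is constant on it. For a moving cell put

$$\Gamma'=\{y\in\Gamma\mid y_j\notin C_0\text{ for all }j\in S\}.$$

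This is an open subset of $\Gamma$. If $y\in\Gamma'$, then $S\subseteq S_{C_0}(y)$, so $y\in U(C_0)$. Conversely, if $y\in U(C_0)$ and $S=S_{C_0}(y)$, then $y$ lies in a cell of some $U_{k,S}$, and this cell is moving by the choice of $C_0$. Thus $U(C_0)$ is the union of the finitely many sets $\Gamma'$.

We claim that

$$E^*=E\cap\operatorname{cl}U(C_0). \tag{2}$$

Let $y^n\to y$ be as in Definition 4. Since $C_0$ is finite, $y^n_j\notin C_0$ for all $j\in S$ when $n$ is large. Then $y^n\in U(C_0)$, which proves one inclusion. For the other, let $y\in E$ lie in the closure of some $\Gamma'\subseteq U_{k,S}$. The coordinates indexed by $S$ have nowhere dense level sets in $\Gamma'$. Hence $y$ is a limit of points of $\Gamma'$ that differ from $y$ in all these coordinates, and $y\in E^*$.

(1) At each point of $\Gamma'$ the ratio $v_{k,S}(y,\varepsilon)/\varepsilon$ is unbounded as $\varepsilon\downarrow0$. By definability it tends to infinity. Lemma 2(1), applied to $\varepsilon/(\varepsilon+v_{k,S})$, shows that it does so locally uniformly on a dense open subset of $\Gamma'$. By Lemma 1, $I(\varphi)\cap\Gamma'$ is dense in $\Gamma'$. Now use (2).

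(2) Apply Lemma 3 with $C=C_0$, and use (2).

(3) Statement (a) implies (c) by part (1). Statement (c) gives $U(C_0)=\emptyset$ by (2), and hence (d). Statement (d) implies (b) by Lemma 3, and (b) implies (a). ∎

By Theorem 1, $E^*$ is the smallest of the sets $E\cap\operatorname{cl}I(\varphi)$. Although it is defined by numerical stability tests, the corresponding set of solutions therefore depends only on the $p$ rankings of $X$.

**COROLLARY 1.** For semialgebraic problems with rational coefficients and compact upper sections, there is an algorithm that computes a semialgebraic description of $E^*$ and decides whether improper efficiency is removable.

**PROOF.** Definitions 3 and 4 are first-order formulas in the data. Apply quantifier elimination over the real field [1]. ∎

For concave problems, condition (d) can be stated in terms of weighted sums.

**COROLLARY 2.** In addition to the hypotheses of Theorem 1, let the $f_j$ be concave on the convex set $X$. Then improper efficiency is removable if and only if there is a finite set $C$ with the following property. Every efficient solution $x^0$ maximizes a sum $\sum_{j\in S}w_jf_j$, with all $w_j>0$, over

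$$\{x\in X\mid f_j(x)\ge f_j(x^0)\text{ for all }j\notin S\},\qquad\text{where } S=S_C(f(x^0)).$$

**PROOF.** Let $y=f(x^0)$. Each $v_{k,S}(y,\cdot)$ is concave and vanishes at $0$, so a bound on $v_{k,S}/\varepsilon$ for $\varepsilon\le1$ holds for all $\varepsilon>0$. Thus $S$-stability for all $k\in S$ means that $x^0$ is properly efficient for the criteria $f_j$, $j\in S$, on the displayed convex set. For concave criteria this is equivalent to maximizing a positively weighted sum [6]. When $|S|\le1$, both conditions hold automatically. ∎

We turn to smooth concave problems. Let

$$\Delta=\Big\{\lambda\in\mathbb R^p_+\ \Big|\ \sum_j\lambda_j=1\Big\},\qquad h(\lambda)=\sup_{z\in Y}\lambda\cdot z .$$

Call (P) a *smooth nondegenerate concave problem* if the $f_j$ are concave on the convex set $X$, the set $Y$ is compact, and $h$ is $C^2$ near $\Delta$ with Hessian of rank $p-1$ on $\Delta$. Since $h$ is homogeneous, this is the largest possible rank.

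By the implicit function theorem, this class contains the following problems (compare [8]): $X$ is compact and convex, the $f_j$ are $C^2$ with negative definite Hessians, and each weighted sum with weights in $\Delta$ is maximized at an interior point where $Df$ has rank $p-1$.

**THEOREM 2.** For a smooth nondegenerate concave problem, the following statements are equivalent.

- (a) Improper efficiency is removable.
- (b) Improper efficiency is uniformly removable.
- (c) For each $k\in J$, the criterion $f_k$ takes a single value $c_k$ at all maximizers of all weighted sums $\lambda\cdot f$ with $\lambda\in\Delta$ and $\lambda_k=0$.

When they hold, the rescaling $\varphi_k(t)=(t-c_k)\,|t-c_k|$ gives a common bound.

**PROOF.** For $\lambda$ near $\Delta$, the unique maximizer of $\lambda\cdot z$ over $Y$ is $\nabla h(\lambda)$. By concavity and separation, $E=\nabla h(\Delta)$. The Hessian $H(\lambda)$ is positive semidefinite with kernel $\mathbb R\lambda$. It is therefore uniformly positive definite on directions parallel to $\Delta$, and $\nabla h$ is a $C^1$ embedding of $\Delta$.

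*(a) implies (c).* For $p=2$ there is nothing to prove, so let $p\ge3$. Let $\Gamma$ be the image under $\nabla h$ of the relative interior of the face $\{\lambda_k=0\}$ of $\Delta$. Its tangent space at $\nabla h(\lambda)$ is $\{H(\lambda)d\mid d_k=0\}$. For $j\ne k$, the unit vector $e_j$ is not parallel to $\lambda$, so $H_{jj}(\lambda)>0$. Hence $dy_j$ vanishes nowhere on $\Gamma$. If (c) fails for $k$, then $dy_k\ne0$ on a nonempty open subset of $\Gamma$.

Because $\lambda_k=0$, the equation $H(\lambda)d=e_k$ has a solution $d(\lambda)$, which can be taken bounded on the face. For small $t$, the set $Y$ contains the point

$$\nabla h(\lambda+t\,d(\lambda))=\nabla h(\lambda)+te_k+o(t),$$

and the remainder is uniform in $\lambda$. Thus $v_{k,J}(y,\varepsilon)/\varepsilon\to\infty$ uniformly on $\Gamma$. Lemma 1, with $S=J$, now contradicts (a).

*(c) implies (b).* Translate the criteria so that every $c_k=0$. For $\lambda\in\Delta\setminus\{e_k\}$, condition (c) and homogeneity give

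$$\partial_kh(\lambda)=\lambda_k\int_0^1H_{kk}(\lambda-s\lambda_ke_k)\,ds .$$

The integral is continuous and positive on $\Delta\setminus\{e_k\}$. It follows that $\partial_kh(e_k)=\max_Xf_k$ is also positive. Therefore $\partial_kh(\lambda)/\lambda_k$ extends to a positive continuous function on $\Delta$.

Let $y=\nabla h(\lambda)$ and $z=\nabla h(\nu)$ with $\lambda,\nu\in\Delta$, and put $d=z-y$. Since $h$ is strongly convex on $\Delta$ and $\nabla h$ is Lipschitz there, there is an $a>0$, independent of $\lambda$ and $\nu$, such that

$$a\lambda_j\le y_j\le\lambda_j/a,\qquad -\lambda\cdot d=h(\lambda)-h(\nu)-\nabla h(\nu)\cdot(\lambda-\nu)\ge a\|d\|^2 .$$

If $d_k>0$, then, using $z\ge0$,

$$z_k^2-y_k^2\le\frac2a\,(\lambda_kd_k+ad_k^2)\le\frac2a\sum_{d_j<0}\lambda_j|d_j|\le\frac2{a^2}\sum_{d_j<0}(y_j^2-z_j^2).$$

This gives the bound $M=2(p-1)/a^2$ for comparisons between efficient outcomes. Any other outcome is dominated by an efficient one, which has no smaller gains and no larger losses. Hence (b) holds.

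Finally, (b) clearly implies (a). ∎

## 4. UNDECIDABILITY OF UNIFORM REMOVABILITY

Theorems 1 and 2 might suggest that uniform removability also has a finite test for all semialgebraic problems. It has none, because a singularity of one scale can force singularities of other scales along an arbitrarily long chain.

We use the following theorem of Conway [3]. Let $r_0,\dots,r_{m-1}$ be positive rationals such that the map

$$g(N)=r_iN\qquad\text{for } N\equiv i \pmod m$$

takes positive integers to positive integers. *No algorithm decides, given $g$ and $N_0\ge2$, whether the sequence $N_{n+1}=g(N_n)$ contains $1$.*

Two further ideas come from earlier work. Kurganskyy, Potapov and Sancho-Caparrini [12] simulate counters by powers and roots of one real variable. Deroin, Kleptsyn and Navas [4] obtain Lipschitz coordinates by summing the images of a measure with geometric weights.

**DEFINITION 5.** A *network* consists of finitely many registers, links and marked intervals.

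- A *register* is a copy of $[0,2]$.
- A *link* $\psi:R\to R'$ is a continuous, strictly increasing, semialgebraic map from a compact interval in register $R$ into register $R'$.
- A *marked interval* is a compact interval in a register.

All these intervals have positive length, and all data are defined over $\mathbb Q$.

A *gauge* assigns a strictly increasing function to each register. Write $|I|_R$ for its increment over an interval $I$ of register $R$, and $|I|$ for ordinary length. The gauge is *admissible* if there is a $K$ such that

$$|I|_R\le K\,|\psi(I)|_{R'} \tag{3}$$

for every link $\psi:R\to R'$ and every compact interval $I$ in its domain, and

$$|I|/K\le|I|_R\le K|I| \tag{4}$$

for every compact subinterval $I$ of a marked interval in $R$.

**LEMMA 4.** From a network one can compute a compact semialgebraic set $Y\subset\mathbb R^3$ with the following properties. If some rescaling of $Y$ gives a common bound, the network has an admissible gauge. If the network has a continuous admissible gauge, some continuous rescaling of $Y$ gives a common bound.

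**PROOF.** Replace each link $\psi:R\to R'$ by a path $R\to Q_1\to Q_2\to Q_3\to R'$ through three new registers. The first three links are the identity on the domain of $\psi$, and the last is $\psi$. This does not affect the existence of an admissible gauge, or of a continuous one.

Assign the original registers and the registers $Q_2$ to the first axis. Assign the registers $Q_1$ and $Q_3$ to the second axis, together with one new register for each marked interval. Each link or marked interval now involves one register on each of these axes, and no two involve the same pair.

Number the registers of the first axis $a=1,\dots,n$, and those of the second by distinct multiples $b$ of $n$. Place the point $x$ of register $a$ at $10a+x$, and the point $x$ of register $b$ at $10b-x$. To a link or marked interval with pair $(a,b)$ associate the translate, by $(10a,\,10b,\,-10a-10b)$, of

$$\begin{aligned}
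&\{(x,-\psi(x),x)\mid x\in\operatorname{dom}\psi\} &&\text{for a link from $a$ to $b$},\\
&\{(\psi(x),-x,-x)\mid x\in\operatorname{dom}\psi\} &&\text{for a link from $b$ to $a$},\\
&\{(x,-x',x'-x)\mid x,x'\in I_0\} &&\text{for a marked interval } I_0 .
\end{aligned}$$

Let $Y$ be the union of these pieces. The sums $a+b$ are distinct, so the pieces have disjoint ranges on the third axis.

The translation vectors are distinct and have coordinate sum zero. Every move from one given piece to another therefore loses a fixed interval of length $6$ in some coordinate. Such moves have bounded gain-to-loss ratios on every scale. No point of a piece dominates another point of it. Thus $E=Y$, and only moves within a piece matter.

Suppose that $\varphi$ gives a common bound, and let $\varphi_1,\varphi_2$ induce the gauge. On the piece of a link $\psi:R\to R'$, a common bound means that

$$|\psi(I)|_{R'}\quad\text{is comparable to}\quad\max\{|I|_R,\ |I|_3\}, \tag{5}$$

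uniformly in $I$. Here $|I|_3$ is the increment of $\varphi_3$ over the corresponding interval of the third axis. This implies (3).

Now consider the piece of a marked interval $I_0$, and let $I=[x,x+s]\subseteq I_0$. Ignoring the translation, moves with $x'$ fixed show that $|I|_R$ is comparable to

$$\varphi_3(x'-x)-\varphi_3(x'-x-s),$$

uniformly in $x'\in I_0$. Integrate over $x'$. By (1), the result is $s$ times an average of increments of $\varphi_3$ over intervals of length $|I_0|$ in $[-|I_0|,|I_0|]$. Each such interval contains $[-|I_0|/2,0]$ or $[0,|I_0|/2]$. These increments are therefore bounded above and away from zero, and (4) follows.

Conversely, let a continuous admissible gauge be given. Use it to define the increments of $\varphi_1$ and $\varphi_2$ on the registers. For the piece of a link, put $|I|_3=|\psi(I)|_{R'}$, so that (3) gives (5). For the piece of a marked interval, use ordinary length on the second and third axes. This piece lies in a plane of constant coordinate sum, so (4) gives a common bound on it. Adding constants and interpolating linearly across the gaps yields the required continuous rescaling. ∎

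Given $g$ and $N_0$, consider the network with registers $Z,A,B$ and links

$$\begin{aligned}
\sigma&:Z\to A, & \sigma(\zeta)&=2^{-N_0}+\zeta^2, & &0\le\zeta\le1,\\
\alpha&:A\to B, & \alpha(x)&=x+x^2, & &0\le x\le\tfrac13,\\
\beta&:B\to B, & \beta(w)&=2^mw, & &0\le w\le\tfrac32\,2^{-m},\\
\tau_i&:B\to A, & \tau_i(w)&=(2^iw-1)^{r_i}, & &2^{-i}\le w\le\tfrac32\,2^{-i}\quad(0\le i<m).
\end{aligned}$$

Mark the intervals $[0,1]\subset Z$ and $T=[\tfrac25,\tfrac35]\subset A$. Notice that the domains of $\beta,\tau_0,\dots,\tau_{m-1}$ are pairwise disjoint.

**LEMMA 5.** If the sequence $(N_n)$ contains $1$, this network has no admissible gauge. Otherwise it has a continuous admissible gauge.

**PROOF.** Let $N\ge2$, and let $i$ be its residue modulo $m$. The link $\alpha$ sends $2^{-N}$ to $2^{-N}(1+2^{-N})$. Applying $\beta$ exactly $\lfloor N/m\rfloor$ times gives $2^{-i}(1+2^{-N})$, and $\tau_i$ then gives $2^{-g(N)}$. Each link is a local diffeomorphism at the point where it is used.

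(a) Suppose that the sequence contains $1$. Then a fixed composition of links, beginning with $\sigma$, maps $[0,s]\subset Z$ onto an interval $[\frac12,\frac12+O(s^2)]\subset T$ for small $s$. Conditions (3) and (4) would give $s=O(s^2)$, which is impossible.

(b) Suppose that $N_n\ge2$ for all $n$. A *chain* is a finite sequence of links, each starting in the register where the preceding one ends. We claim that there is a $D>1$ with the following property:

$$\text{if a chain of $l\ge1$ links takes a point into $T$, its derivative there is at least } D^{-l}. \tag{6}$$

Let $x_0,\dots,x_n$ be the successive positions of the point in register $A$, so that $x_n\in T$. Between $x_t$ and $x_{t+1}$ the chain applies $\alpha$, then $\beta$ some number $l_t$ of times, and then some $\tau_i$. Reaching the domain of $\tau_i$ requires $x_t\ge2^{-m(l_t+1)}$. Hence

$$\prod_{t=0}^n x_t\ge\tfrac25\,2^{-ml}.$$

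We have $\alpha'\ge1$, $\beta'\ge1$ and $\tau_i'\ge r_i\tau_i$, and all $x_t\le1$. The product of the derivatives of all links other than $\sigma$ is therefore at least $\frac25\,2^{-ml}\min\{1,r_0,\dots,r_{m-1}\}^l$.

The link $\sigma$ can occur only first. Suppose that it does, and put $d_t=|x_t-2^{-N_t}|$. Its derivative is $2\sqrt{d_0}$, so we must bound $d_0$ from below. Call an index $t$ *close* if $d_t\le4^{-N_t-1}$. The index $n$ is not close, since $x_n\ge\frac25$ and $N_n\ge2$.

Let $t$ be close, and write $N=N_t$. On the interval $|x-2^{-N}|\le4^{-N-1}$, the function

$$s(x)=2^N(x+x^2)-1$$

has derivative at most $2^{N+1}$ and takes values in $[2^{-N-1},3\cdot2^{-N-1}]\subset(0,\frac12)$. Since the links leaving $B$ have disjoint domains, $x_t$ follows the same links as $2^{-N}$, and $x_{t+1}=s(x_t)^{r_i}$ with $i\equiv N\pmod m$. Put $\bar r=\max\{1,r_0,\dots,r_{m-1}\}$. The mean value theorem and the inequality $s^{r_i-1}\le2^{N+1}$ give

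$$d_{t+1}\le\bar r\,4^{N_t+1}d_t .$$

Let $u$ be the first index that is not close. If $u=0$, then $d_0>4^{-N_0-1}$, a constant. Otherwise, the passage from $x_t$ to $x_{t+1}$ uses at least $N_t/m$ links for each $t<u$. Thus $\sum_{t<u}N_t\le ml$, and $N_u\le\bar r\,ml$. It follows that

$$d_0\ge4^{-N_u-1}\prod_{t<u}\big(\bar r\,4^{N_t+1}\big)^{-1}\ge4^{-\bar rml-1}\big(\bar r\,4^{m+1}\big)^{-l}.$$

This proves (6).

There are at most $(m+3)^l$ chains of length $l\ge1$. Choose $K>(m+3)D$. Let $\mathcal L$ be Lebesgue measure on the registers, and define

$$\mu=\mathcal L+\sum_{l\ge1}K^{-l}\sum_{\chi}\chi_*\big(\mathcal L|_{\operatorname{dom}\chi}\big),$$

where the inner sum runs over the chains $\chi$ of length $l$. This measure is finite and dominates $\mathcal L$. It has no atoms, because every chain is injective. Its distribution functions therefore form a continuous gauge.

Appending a link $\psi$ to each chain shows that $\psi_*(\mu|_{\operatorname{dom}\psi})\le K\mu$, which gives (3). No link enters $Z$, so $\mu=\mathcal L$ there. By (6), on $T$ we have

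$$\mathcal L\le\mu\le\sum_{l\ge0}\big((m+3)D/K\big)^l\,\mathcal L .$$

Hence (4) also holds. ∎

**THEOREM 3.** No algorithm decides whether improper efficiency is uniformly removable in a given problem (P), even when $f(x)=[x_1,x_2,x_3]$ and $X\subset\mathbb R^3$ is a compact semialgebraic set defined over $\mathbb Q$, not assumed convex. The same is true if only continuous rescalings are allowed. Both statements remain true for problems in which improper efficiency is known to be removable.

**PROOF.** Let $X$ be the set that Lemma 4 associates with the network above. If $(N_n)$ contains $1$, no rescaling gives a common bound. Otherwise a continuous rescaling does. Conway's theorem gives the first two assertions.

Each link has a positive continuous derivative, except possibly at an endpoint. Hence $X$ has only finitely many improper outcomes. If $C$ contains all their coordinates, then $U(C)=\emptyset$, so improper efficiency is removable by Theorem 1. ∎

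## 5. EXAMPLES

### Example 1

The first example of Benson and Morin [2] has criteria $4-x^2$ and $-(x-1)^4$ on $x\ge-100$. Its improper solutions are $x=0$ and $x=1$. A rescaling turns the criteria into $-|x|$ and $-|x-1|$, and all efficient solutions become proper with bound $1$.

Their second example also has just two improper solutions. By Theorem 1(3)(d), improper efficiency is removable whenever the hypotheses of that theorem hold and there are finitely many improper outcomes. In both examples, then, the anomaly is due to the choice of scale.

### Example 2

For $0\le\theta<2$, consider the concave problem

$$\text{VMAX: }[\,x_1+x_2,\ -x_1+x_2,\ \theta x_1-x_2^2\,]\quad\text{subject to}\quad|x_1|\le1,\ \ 0\le x_2\le1 .$$

The maximizers of $\theta f_2+f_3$ form the segment $x_2=\theta/2$. Along it $f_1$ and $f_2$ move in opposite directions, so its points are efficient. From a point of the segment with $|x_1|<1$, a small step $(t,t)$ gains $2t$ in $f_1$, leaves $f_2$ unchanged and loses $t^2$ in $f_3$. These points are therefore improper for every $\theta$.

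If $\theta=0$, the third criterion is constant on the segment. Rescaling it to $-x_2$ makes the problem linear and removes the anomaly.

If $\theta>0$, all three criteria vary along the segment. By Lemma 1, improper solutions are dense in the segment on every scale. The same gain $2t$ against the same loss $t^2$ is thus removable in one case and not in the other.

### Example 3

Let $a^1,a^2,a^3$ be the vertices of a triangle, and maximize $f_j(x)=-\|x-a^j\|^2$ over a disc containing the triangle in its interior. This is a smooth nondegenerate concave problem. The weighted sums with $\lambda_k=0$ are maximized along the side opposite $a^k$, where $f_k$ is not constant. By Theorem 2, improper solutions remain however the three distances are measured.

Next let $p\ge3$, and maximize the coordinates over the ellipsoid $\{z\mid z^{\mathsf T}Q^{-1}z\le1\}$, where $Q$ is positive definite. Here $h(\lambda)=(\lambda^{\mathsf T}Q\lambda)^{1/2}$. Condition (c) of Theorem 2 requires $(Q\lambda)_k=c_kh(\lambda)$ on the cone $\{\lambda\ge0\mid\lambda_k=0\}$. Since $h$ is not linear on this cone, $c_k=0$, and so $Q_{kj}=0$ for $j\ne k$. Improper efficiency is therefore removable exactly when $Q$ is diagonal.

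## 6. SUMMARY

For definable problems with compact upper sections, Theorem 1 separates the improper efficiency that is due to the choice of scale from that which is inherent in the rankings. The inherent part is located by testing the single-objective problems of Benson and Morin for stability under partial perturbations. One continuous rescaling removes the rest, and for rational semialgebraic data the test is effective.

For smooth nondegenerate concave problems, Theorem 2 shows that removal is possible exactly when each criterion is constant on the weighted-sum optima that ignore it. A quadratic rescaling then gives a common trade-off bound. Theorem 3 shows that, without convexity, the existence of a scale with a common bound cannot be decided.

Two questions are left open. We have not characterized removability for problems that are neither definable nor smooth nondegenerate concave. We also do not know whether uniform removability is decidable for concave semialgebraic problems.
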